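\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{cor}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{On the Time Needed to Approximate Stopping Distance in Tanner Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stopping distance of a sparse Tanner graph with $N$ variable nodes can be approximated within a factor $N^{\gamma}$ in time $2^{O(N^{1-\gamma})}$. The exponent $1-\gamma$ is shown to be optimal for every fixed $0\le\gamma<1$, even for graphs of maximum degree three, unless 3-SAT with $n$ clauses can be solved in time $2^{O(n^{1-\epsilon})}$ for some $\epsilon>0$. This follows from an unconditional, deterministic reduction. For fixed $0<\beta<1$ and $\epsilon>0$, it maps a formula to a graph with $N\le n^{1/\beta+\epsilon}$ whose stopping distance is at most $N^\beta$ if the formula is satisfiable and $\Omega(N)$ otherwise.
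\end{abstract}

\section{Introduction}

Iterative decoding on the erasure channel gets stuck exactly when the erased positions contain a nonempty stopping set of the Tanner graph \cite{Di}. The size of the smallest such set, the {\em stopping distance}, therefore determines how many erasures the decoder is guaranteed to correct. A code designer may be content with a rough estimate of this number, and may be willing to spend much more than polynomial time to get one.

Krishnan and Shankar \cite{KS} proved by a reduction from vertex cover that deciding whether the stopping distance is at most a given number is NP-complete. Krishnan and Chandran \cite{KC} extended NP-hardness to every constant approximation factor. They also excluded the factor $2^{(\log N)^{1-\epsilon}}$, where $N$ is the block length, unless NP has quasi-polynomial time algorithms. McGregor and Milenkovic \cite{MM} proved NP-hardness for a logarithmic factor and also treated sparse graphs. For the related problem of the minimum distance of a code, Hair and Sahai \cite{HS} recently proved NP-hardness for the factor $N^{1-\epsilon}$. Hardness of this kind does not determine how much time a given factor costs. Nearly tight answers to that question are known for independent set and some other graph problems \cite{CLN,BLP}, but we know of none for stopping distance.

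We give such an answer for every polynomial factor. For fixed $0<\beta<1$ and $\epsilon>0$, we reduce a 3-SAT instance with $n$ clauses to a Tanner graph of maximum degree three with $N\le n^{1/\beta+\epsilon}$. Its stopping distance is at most $N^\beta$ if the instance is satisfiable and at least $\delta N$ otherwise, where $\delta>0$ is an absolute constant (Theorem~\ref{main}). The essential point is the bound on $N$: the small stopping set has nearly linear size in $n$, however large the polynomial gap. Suppose that 3-SAT cannot be solved in time $2^{O(n^{1-\epsilon})}$ for any $\epsilon>0$. It follows that the least $a$ for which the factor $N^\gamma$ is attainable in time $2^{O(N^a)}$ is exactly $1-\gamma$ (Corollary~\ref{tradeoff}).

Several tools are taken from earlier work. The algebraic form of 3-SAT follows \cite{BFLS,PS}. Lemma~\ref{jets} is a version of the expansion bound of Kalev and Ta-Shma \cite{KT}, which builds on \cite{GUV}. The closest earlier argument is that of \cite{HS}, where this bound is used to follow a label along coordinate lines, and planes are used to interchange the moves. Lemma~\ref{listtest} is a version of that argument for lists. Creating a gap in a monotone problem by hashing a small solution injectively is an idea of Marx \cite{Marx}. Our contribution is the construction in Section~\ref{hardness}, which stores long labels in short implicit lists indexed by hash values. It keeps the graph nearly as small as the lower bound proved for its stopping sets.

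\section{Background}

A Tanner graph is a bipartite graph $G$ whose two sides consist of {\em variables} and {\em checks}. We write $N$ for the number of variables. A set of variables is a {\em stopping set} if no check has exactly one neighbour in it. The stopping distance $s(G)$ is the least size of a nonempty stopping set, or $\infty$ if there is none. To approximate it within a factor $\lambda$ is to return a number between $s(G)$ and $\lambda s(G)$. Let $\delta$ be the absolute constant of Lemma~\ref{graphs} below.

\begin{problem}
GAP STOPPING DISTANCE$(\beta)$: Given a Tanner graph $G$ of maximum degree three, distinguish $s(G)\le N^\beta$ from $s(G)\ge\delta N$.
\end{problem}

\begin{problem}
3-SAT: Given a conjunction $\mathcal F$ of $n$ clauses with three literals each, decide whether $\mathcal F$ is satisfiable.
\end{problem}

The {\em Satisfiability Hypothesis} (SH) of Stearns and Hunt \cite{SH} says that there is no $\epsilon>0$ for which 3-SAT is solvable in deterministic time $2^{O(n^{1-\epsilon})}$. It is weaker than the Exponential Time Hypothesis, which we do not use; see \cite{MIT} for the present status of the two. Only our final corollaries involve SH.

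Our reduction is easier to describe in terms of implications. A {\em rule system} has a set of nodes, one of which is the {\em root}, and rules $v\to A$. Here $v$ is a node, the {\em head}, and $A$ is a set of nodes, the {\em body}. A set $S$ obeys the rule if $v\notin S$ or $S\cap A\ne\emptyset$. We say that $v$ {\em implies} $w$ when $A=\{w\}$, and that $v$ is {\em forbidden} when $A=\emptyset$. A {\em solution} contains the root and obeys all rules. Its {\em cost} is the number of its nodes plus the number of rules they head. The {\em size} of the system is the number of nodes plus the total length of the rules.

\begin{lemma}\label{graphs}
There is an absolute constant $\delta>0$ with the following property. Given a rule system of size at most $Z$ and $2\le\lambda\le Z$, one can construct in time $Z^{O(1)}$ a Tanner graph $G$ of maximum degree three with $Z\le N\le Z\lambda^{O(1)}$ such that:
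\begin{itemize}
\item[(a)] if some solution has cost $k$, then $s(G)\le k\lambda^{O(1)}\log Z$;
\item[(b)] if every solution has at least $Z/\lambda$ nodes, then $s(G)\ge\delta N$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Place the nodes at distinct vertices of an explicit constant degree expander with between $Z$ and $4Z$ vertices \cite{GG}. For some $R=O(\log\lambda)$, at least half of the vertices lie within distance $R$ of any set of at least $Z/\lambda$ vertices. Balls of radius $R$ have at most $\Lambda=\lambda^{O(1)}$ vertices. For each vertex add a chain of $\Lambda$ nodes, each implying the next and the last implying the root. Let each original node imply the first node of every chain within distance $R$.

The new system has size $O(Z\Lambda)$, and every nonempty set obeying its rules contains the root. In case (a) it has a solution of cost $O(k\Lambda^2)$. In case (b) every solution has at least $Z\Lambda/2$ nodes.

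Next we use balanced binary trees in three ways. The rules headed by a node are handed to the leaves of a tree in which every node implies both children. A long body is replaced by a tree in which every node requires one of its children. The occurrences of a node in bodies are replaced by the leaves of a tree in which every node implies its parent. Bodies now have at most two elements, and each node occurs in $O(1)$ rules. The size grows by a constant factor, and the cost of a solution by a factor $O(\log Z)$. Any nonempty set obeying the new rules restricts to a nonempty set obeying the previous ones.

Finally, replace each node by $O(1)$ variables, its {\em copies}, joined in a path by checks of degree two. A stopping set contains all copies of a node or none. For each rule $v\to A$ and each $a\in A$, add a variable $w_a$ and a check adjacent to $w_a$ and two copies of $a$. Add one more check, adjacent to a copy of $v$ and to the variables $w_a$ of this rule. Use each copy in at most one of these checks, so that all degrees are at most three.

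The nodes represented in a nonempty stopping set form a nonempty set obeying the rules. Conversely, a solution gives a stopping set: take all copies of its nodes and, for each rule they head, one $w_a$ with $a$ in the solution. As $N=\Theta(Z\Lambda)$, both claims follow.
\end{IEEEproof}

We also need the fact that a few derivatives at a random point distinguish most members of a set of polynomials. We include the argument of \cite{KT} in the form required. Write $J_af=(f(a),f'(a),\dots,f^{(m-1)}(a))$.

\begin{lemma}\label{jets}
Let $p$ be prime, $2\le k\le p$ and $\Delta\le p$. Let $U$ be a set of univariate polynomials of degree less than $\Delta$ with coefficients in $\F_p^e$. If $|U|\le k^m/(mk\Delta)$, then for uniform $a\in\F_p$,
\[
\mathbb E\,|J_a(U)|\ge(1-mk\Delta/p)|U|.
\]
\end{lemma}
\begin{IEEEproof}
Identify $\F_p^e$ with the field of order $p^e$. For a polynomial $D(Y_0,\dots,Y_{m-1})$ over this field, of degree less than $k$ in each variable, put $D[f]=D(f,f',\dots,f^{(m-1)})$. This has fewer than $mk\Delta$ coefficients. Hence some nonzero $D_0$ satisfies $D_0[f]=0$ for all $f\in U$.

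While $D_i$ is not constant, let $D_{i+1}$ be its derivative with respect to the highest variable occurring in it. Since $k\le p$, the sequence ends in a nonzero constant. Let $i(f)$ be the least $i$ with $D_{i+1}[f]\ne0$. Call $a$ {\em singular} for $f$ if it is a root of $D_{i(f)+1}[f]$. Each $f$ has fewer than $mk\Delta$ singular points.

Suppose $a$ is singular for neither $f$ nor $g$, that $J_af=J_ag$, and that $i=i(f)\le i(g)$. Then $D_i[f]=D_i[g]=0$. Let $Y_l$ be the highest variable of $D_i$. Differentiating $\nu\ge1$ times expresses $D_{i+1}[f]f^{(l+\nu)}$ as a fixed polynomial in the lower derivatives of $f$, and likewise for $g$. The factors $D_{i+1}[f]$ and $D_{i+1}[g]$ have the same nonzero value at $a$. By induction all derivatives of $f$ and $g$ agree at $a$, and $\Delta\le p$ gives $f=g$. So $J_a$ is injective on the polynomials for which $a$ is not singular.
\end{IEEEproof}

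From now on $n$ is sufficiently large, and asymptotic notation refers to $n\to\infty$ with the constants $d,t,\kappa$ introduced below held fixed. ``Almost all'' means all but an $o(1)$ fraction. All $o(1)$ bounds are uniform over formulas and over the sets under discussion.

\section{An Algebraic Form of 3-SAT}\label{algebra}

Fix an even constant $d\ge4$. Put
\[
h=\lceil(3n)^{1/d}\rceil,\qquad \Delta=3h,\qquad m=\lceil\log^2n\rceil .
\]
Choose a prime $\Delta m^2\le p\le2\Delta m^2$ and a set $H\subset\F_p$ of size $h$. Then $n\le p^d\le n^{1+o(1)}$. A polynomial has {\em low degree} if its degree in each variable is less than $\Delta$. We write $x[i\leftarrow a]$ for the point $x$ with its $i$th coordinate replaced by $a$.

Assign the $3n$ literal occurrences of $\mathcal F$ to distinct points of $H^d$. Let $v(x)\in\{0,1\}$ be the value which makes the literal at $x$ true. Let the permutation $\tau_1$ cycle through the occurrences of each variable, and let $\tau_2$ cycle through those of each clause. Unused points are fixed by both and have $v(x)=0$. Then $\mathcal F$ is satisfiable if and only if some $g:H^d\to\F_p$ satisfies
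\begin{equation}\label{sat}
g=g\circ\tau_1,\qquad \prod_{l=0}^2\bigl(g\circ\tau_2^l-v\circ\tau_2^l\bigr)=0 .
\end{equation}

Every permutation of $H^d$ is a product of $2d-1$ permutations, each changing only one fixed coordinate. To see this, form the $h$-regular bipartite multigraph which joins the last $d-1$ coordinates of each point to those of its image, and properly colour its edges by $H$. Change the first coordinate of each point to its colour, treat each colour class by induction, and then correct the first coordinate.

If $\tau$ changes only coordinate $i$, then $\tilde g=g\circ\tau$ reads
\begin{equation}\label{route}
\tilde g(x)=\sum_{a\in H}\xi_a(x)\,g(x[i\leftarrow a]),
\end{equation}
where $\xi_a(x)$ is the indicator of $\tau(x)_i=a$. Introduce an unknown for every intermediate composition. Then (\ref{sat}) becomes two pointwise equations together with $O(d)$ equations of the form (\ref{route}).

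Extend all functions on $H^d$ to polynomials of degree less than $h$ in each variable. Each equation says that a low degree polynomial $E$ vanishes on $H^d$. By successive division, this is equivalent to an identity
\begin{equation}\label{ident}
E=\sum_{i=1}^dE_i\prod_{a\in H}(X_i-a)
\end{equation}
with further low degree unknowns $E_i$. Collect all unknowns in a map $f:\F_p^d\to\F_p^c$, where $c=O(d^2)$. For any low degree $f$, both sides of each identity have degree less than $3\Delta$ in each variable. By the Schwartz--Zippel lemma they are equal or agree on at most a fraction $3d\Delta/p=o(1)$ of the points.

\begin{observation}\label{obsalg}
If $\mathcal F$ is satisfiable, some low degree $f$ satisfies all the identities (\ref{ident}). If some low degree $f$ satisfies each of them at almost all points, then $\mathcal F$ is satisfiable. Each identity has a direction $i$ such that its truth at $x$ depends only on the values of $f$ on the line through $x$ in direction $i$.
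\end{observation}

All lines, planes and other flats below are parallel to the axes. Let $\Pi$ be a line or plane with direction set $I$. A {\em sheet} on $\Pi$ is a family $u=(u_e)$ of low degree maps $\Pi\to\F_p^c$, indexed by $e\in\{0,\dots,m-1\}^{\{1,\dots,d\}\setminus I}$. Its {\em symbol} $u[x]$ at $x\in\Pi$ is the array of derivatives $\partial^{e'}u_e(x)$ with $e'\in\{0,\dots,m-1\}^I$. Thus a symbol is an array indexed by $\{0,\dots,m-1\}^d$, whatever the flat.

A low degree $f$ induces the sheet $u_e=\partial^ef|_\Pi$, whose symbol at $x$ does not depend on $\Pi$. In the same way a sheet on a plane restricts to a sheet, with the same symbols, on each of its lines. Apply Lemma~\ref{jets} with $k=2$, once for each direction of $\Pi$. For any set $U$ of $n^{O(1)}$ sheets on $\Pi$ we get
\begin{equation}\label{lossless}
\mathbb E_{x\in\Pi}\,\bigl|\{u[x]:u\in U\}\bigr|\ge(1-4/m)|U| .
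\end{equation}

A sheet $u$ on a plane is {\em valid} if $u_0$ satisfies, throughout the plane, each identity whose direction is in $I$. The next lemma recovers satisfiability from lists of symbols. The first part of its proof has the same plan as \cite[Sec.~2.4]{HS}, and the last part is the tensor code test of \cite{BS,Vid}.

\begin{lemma}\label{listtest}
For each $x\in\F_p^d$ let $W_x$ be a set of $n^{O(1)}$ symbols, and suppose $\Omega=\{(x,\sigma):\sigma\in W_x\}$ is nonempty. Suppose that for each pair $I$ of directions, almost every $\omega=(x,\sigma)\in\Omega$ is assigned a valid sheet $u^I_\omega$ on the $I$-plane through $x$, with $u^I_\omega[x]=\sigma$. Suppose also that $u^I_\omega[y]\in W_y$ with probability $1-o(1)$, for uniform $\omega$ and uniform $y$ in that plane. Then $\mathcal F$ is satisfiable.
\end{lemma}
\begin{IEEEproof}
Say that a sheet $u$ {\em misses} $y$ if $u[y]\notin W_y$. Call it {\em popular} if it misses at most half of its line or plane $\Pi$. By (\ref{lossless}), any set $U$ of $n^{O(1)}$ popular sheets on $\Pi$ satisfies $|U||\Pi|\le3\sum_{y\in\Pi}|W_y|$. In particular $|U|\le3\max_y|W_y|$, so the same bounds hold for the set of all popular sheets on $\Pi$.

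A {\em flag} is a pair $(u,y)$ of a popular sheet and a point of its flat. Summing over the flats with a given direction set, we find at most $3|\Omega|$ flags. By (\ref{lossless}) again,
\begin{itemize}
\item[($*$)] the map $(u,y)\mapsto(y,u[y])$ is injective after $o(|\Omega|)$ of these flags are deleted.
\end{itemize}
So almost every $\omega$ lies on at most one popular sheet with each direction set.

By Markov's inequality there is $\theta=o(1)$ such that, for almost every $\omega$, the sheet $u^I_\omega$ misses at most a fraction $\theta$ of its plane. Such a sheet misses more than a fraction $\sqrt\theta$ of a line for at most a fraction $\sqrt\theta$ of the lines in either direction. The map $\omega=(x,\sigma)\mapsto(u^I_\omega,x)$ is injective, and there are at most $3|\Omega|$ flags. Hence, for almost every $\omega$, the restrictions of $u^I_\omega$ to the two lines through $x$ miss only an $o(1)$ fraction of their points. In particular they are popular.

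Let $u$ be the unique popular sheet through $\omega=(x,\sigma)$ on the line in direction $i$. Define $T_{i,a}\omega=(x',u[x'])$, where $x'=x[i\leftarrow a]$. Leave this undefined if there is no unique such sheet or the result is outside $\Omega$. It is defined for almost all $(\omega,a)$. The pair $(\omega,a)$ is determined by the flag $(u,x')$ and by $x_i$. So by ($*$), at most $p(|\Omega'|+o(|\Omega|))$ pairs are sent into any $\Omega'\subseteq\Omega$. Thus for uniform $\omega$ and $a$, the element $T_{i,a}\omega$ is within $o(1)$ of uniform in total variation.

Let $I=\{i,l\}$, and let $\omega,a,a'$ be uniform. With probability $1-o(1)$, the element $\omega'=T_{i,a}\omega$ lies on $u^I_\omega$, and uniqueness gives $u^I_{\omega'}=u^I_\omega$. Then $T_{l,a'}\omega'$ also lies on $u^I_\omega$ with probability $1-o(1)$. The same is true in the other order, so the two moves almost always commute.

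For $y\in\F_p^d$ put $T_y\omega=T_{d,y_d}\cdots T_{1,y_1}\omega$. We can bring the two moves in $I$ to the end by $O(d)$ adjacent interchanges, each made at an almost uniform element of $\Omega$. So for almost all $(\omega,y)$ we have $T_y\omega=(y,u^I_{\omega''}[y])$, where $\omega''$ depends only on $\omega$ and the $I$-plane through $y$. Fix an $\omega$ for which this holds for every $I$ and almost all $y$. Let $\tilde f(y)$ be the entry with index $0$ of the symbol of $T_y\omega$, or $0$ if that is undefined. On almost every plane, $\tilde f$ agrees almost everywhere with $u_0$ for some valid sheet $u$.

We claim that for $2\le l\le d$, on almost every $l$-dimensional flat, $\tilde f$ agrees almost everywhere with a low degree map. The case $l=2$ has just been shown. For $l\ge3$, by induction almost every $l$-flat has the property on almost all of its hyperplanes. In such a flat take three families of parallel hyperplanes, and give each hyperplane a low degree map closest to $\tilde f$.

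Call two nonparallel hyperplanes {\em compatible} if their maps coincide on the intersection. For almost all pairs, both maps agree with $\tilde f$ on almost all of the intersection, and the pair is compatible by the Schwartz--Zippel lemma. So almost all hyperplanes are {\em good}, meaning compatible with at least two thirds of each of the other two families.

A good hyperplane of the first family and one of the second are both compatible with at least $p/3\ge\Delta$ common members of the third. They are therefore compatible with each other. Interpolate a low degree map through $\Delta$ good hyperplanes of the first family. It coincides with the map of every good hyperplane of the second family, and these cover almost all of the flat. This proves the claim.

For $l=d$ we obtain a low degree $f$. On almost every plane it agrees almost everywhere, and hence everywhere, with $u_0$ for a valid sheet $u$. Observation~\ref{obsalg} completes the proof.
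\end{IEEEproof}

We shall handle valid sheets as bit strings. For a plane $\Pi$, a circuit of size $(pcm^d)^{O(1)}$ checks whether a table of $p^2$ symbols is the table of a valid sheet. The known coefficients of the identities at the points of $\Pi$ are built into the circuit. Represent a valid sheet by its table, the values of all gates, and zeros up to a common length $b$. The valid sheets on $\Pi$ then correspond bijectively to the solutions $u\in\{0,1\}^b$ of a 3-CNF formula $\mathcal C_\Pi$ with $O(b)$ clauses, where
\[
p^2\le b\le n^{O(1/d)}
\]
and the constant in the exponent is absolute. We identify symbols with their binary encodings, padded with zeros to length $b$. Then $u[x]=\pi_x(u)$ for a map $\pi_x$ which just copies certain bits.

\section{Hardness of GAP STOPPING DISTANCE}\label{hardness}

There are too many sheets to give each its own node. Instead we build a module which holds a short list of strings implicitly, and we provide one module for every tuple of at most $t$ hash values. If a module is asked to hold too much, it forces many modules with longer tuples into the solution. In a small solution this must be rare at some tuple length, and at that length we shall read off the sets $W_x$.

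\subsection{Hashing and modules}

Fix a rational $\kappa>0$ and an integer $t\ge4$. Put $\alpha=1/(10t^2)$ and $m_0=20t^3$. Choose a prime $q=\Theta(n^{\kappa/m_0})$ with $q\ge n^{\kappa/m_0}$, and let
\[
\Sigma=\F_q^{m_0},\qquad Q=|\Sigma|=\Theta(n^\kappa),\qquad K=\lceil Q^{1-\alpha}\rceil .
\]
Note that $Q^\alpha=q^{2t}$. Choose the constant $d$ of Section~\ref{algebra} so large that $b\le q^{\alpha/8}$.

For $r\in\F_q$ and $u\in\{0,1\}^b$, let $h_r(u)\in\Sigma$ consist of the derivatives of orders $0,\dots,m_0-1$ of $\sum_iu_iX^{i-1}$ at $r$. We apply Lemma~\ref{jets} with $k=\lfloor q/b^2\rfloor\ge q^{1-\alpha/2}$, for which $k^{m_0}/(m_0kb)\ge Q^{1-\alpha/2}/q\ge K$. With $\eta=m_0/b=o(1)$, it gives
\begin{equation}\label{hash}
\mathbb E_r|h_r(U)|\ge(1-\eta)|U|\quad\text{whenever }|U|\le K .
\end{equation}
For $\mathbf r\in\F_q^i$ write $h_{\mathbf r}=(h_{r_1},\dots,h_{r_i})$.

\begin{lemma}\label{repeat}
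Let $U\subseteq\{0,1\}^b$ and let $\mathbf r\in\F_q^i$ be uniform. After deleting an expected number of at most $i\eta|U|$ elements, every fibre of $h_{\mathbf r}$ in $U$ has size at most $\lceil|U|/K^i\rceil$.
\end{lemma}
\begin{IEEEproof}
Split $U$ into $\lceil|U|/K\rceil$ parts of size at most $K$. In each part keep one element for each value taken by $h_{r_1}$. By (\ref{hash}) the expected loss is at most $\eta|U|$. The remaining fibres of $h_{r_1}$ have size at most $\lceil|U|/K\rceil$. Apply induction to each of them.
\end{IEEEproof}

A {\em test} is a map $\phi(u)=\sum_iu_i\phi_i$ from $\{0,1\}^b$ to a finite abelian group. Each $h_r$ is a test. Choose a prime $2b^2K^2<P\le4b^2K^2$. For $\rho\in\F_P$, the {\em fingerprint} $\chi_\rho(u)=\sum_iu_i\rho^{i-1}\in\F_P$ is also a test. Two distinct strings have equal fingerprints for fewer than $b$ values of $\rho$. Since $P>bK$, we have:

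\begin{observation}\label{member}
If $\cL$ is a set of at most $K$ strings and $\chi_\rho(u)\in\chi_\rho(\cL)$ for every $\rho$, then $u\in\cL$.
\end{observation}

Let $\Phi$ be a family of tests which includes the zero test and every $h_r$. The {\em module} for $\Phi$ has nodes $A(\rho,i,w)$ and $B(\rho,i,w,\phi,a)$ for $0\le i\le b$, {\em ports} $[\phi,a]$, and {\em outputs} $\mathrm{Out}(i,r,a)$ for $1\le i\le b$. Here $\rho,w\in\F_P$, $\phi\in\Phi$, $r\in\F_q$, and $a$ ranges over the group of $\phi$ or of $h_r$. The rules are as follows, for all values of the free indices.
\begin{itemize}
\item $A(\rho,i,w)\to\{B(\rho,i,w,\phi,a):a\}$, for each $\phi$.
\item $B(\rho,i,w,\phi,a)$ implies $A(\rho,i,w)$.
\item $B(\rho,0,w,\phi,a)$ is forbidden unless $w=0$ and $a=0$.
\item For $i\ge1$, $B(\rho,i,w,\phi,a)$ heads a rule with body
\[
\{B(\rho,i-1,w-\zeta\rho^{i-1},\phi,a-\zeta\phi_i):\zeta=0,1\}.
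\]
\item For $i\ge1$, $B(\rho,i,w,h_r,a)$ implies $\mathrm{Out}(i,r,a)$.
\item $B(\rho,b,w,\phi,a)$ implies $[\phi,a]$.
\item $[\phi,a]\to\{B(\rho,b,w,\phi,a):w\}$, for each $\rho$.
\end{itemize}

Let $u_{\le i}$ be $u$ with all bits after the $i$th set to zero. The {\em trace} of $u$ consists of the nodes $A$ and $B$ with $w=\chi_\rho(u_{\le i})$ and $a=\phi(u_{\le i})$, the ports $[\phi,\phi(u)]$, and the outputs $\mathrm{Out}(i,r,h_r(u_{\le i}))$. It obeys all these rules.

Let $S$ be any set obeying the rules. The module is {\em present} if $S$ contains one of its ports. In that case the rules force $S$ to contain an output. The module is {\em heavy} if $S$ contains more than $K/2$ of its outputs, and {\em light} otherwise.

\begin{lemma}\label{module}
A light module has a {\em list} $\cL$ of fewer than $K$ strings such that, for all $\phi\in\Phi$ and all $a$,
\[
[\phi,a]\in S\iff a\in\phi(\cL).
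\]
\end{lemma}
\begin{IEEEproof}
Put $\cL_0=\{0\}$. For $i\ge1$ let $\cL_i$ consist of the strings $u=u_{\le i}$ with $\mathrm{Out}(i,r,h_r(u))\in S$ for every $r$. By (\ref{hash}), any $K$ strings have more than $K/2$ values under some $h_r$. Hence $|\cL_i|<K$.

Let $\cL_i^+$ be the set of strings obtained from members of $\cL_{i-1}$ by setting bit $i$ to $0$ or $1$. Each $\cL_i^+$ has fewer than $2K^2$ pairs. As $P>2b^2K^2$, we can fix $\rho$ such that $\chi_\rho$ is injective on every $\cL_i^+$.

We show by induction that if $A(\rho,i,w)\in S$, then some $u\in\cL_i$ has $\chi_\rho(u)=w$ and satisfies
\[
B(\rho,i,w,\phi,a)\in S\iff a=\phi(u)
\]
for all $\phi$ and $a$. For $i=0$ take $u=0$. Let $i\ge1$ and $B(\rho,i,w,\phi,a)\in S$. One of the two predecessors of this node is in $S$, together with its node $A$. By induction, some $u\in\cL_i^+$ has $\chi_\rho(u)=w$ and $\phi(u)=a$. By injectivity, $u$ depends only on $w$. The first rule supplies some $a$ for every $\phi$, which proves the equivalence. Taking $\phi=h_r$ for each $r$ shows that $u\in\cL_i$.

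Let $\cL$ consist of the strings so obtained for $i=b$. The last two rules give the assertion.
\end{IEEEproof}

\subsection{The construction}

The {\em probes} of a plane $\Pi$ are the tests
\[
u\mapsto h_r(u_{\le i})\qquad\text{and}\qquad h_r\circ\pi_x ,
\]
indexed by $r\in\F_q$ and by $1\le i\le b$ or $x\in\Pi$. There are at most $q^2$ of them. Let $\Phi_\Pi$ consist of:
\begin{itemize}
\item the zero test and the probes;
\item all $\chi_\rho$, and all $\chi_\rho\circ\pi_x$ with $x\in\Pi$;
\item all pairs $(\chi_\rho,\psi')$ in which $\psi'$ is a probe;
\item for each clause of $\mathcal C_\Pi$, the projection onto its three bits, with values in $\F_2^3$.
\end{itemize}

A {\em bucket of length $j$}, where $0\le j\le t$, is a triple $(\Pi,\psi,z)$. Here $\Pi$ is a plane, $\psi=(\psi_1,\dots,\psi_j)$ is a tuple of its probes, and $z\in\Sigma^j$. The bucket is meant to hold valid sheets $u$ with $\psi(u)=z$. A plane has at most $Q^\alpha$ tuples $\psi$ of each length. For $x\in\Pi$ and $\mathbf r\in\F_q^j$, write $\psi^{x,\mathbf r}$ for the tuple $h_{\mathbf r}\circ\pi_x$.

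The rule system has a root and, for each bucket $(\Pi,\psi,z)$, a separate module for $\Phi_\Pi$. We apply the terms for modules to their buckets. There are five further kinds of rules.
\begin{enumerate}
\item The root implies the port $[0,0]$ of every bucket of length zero.
\item In $(\Pi,\psi,z)$, the ports $[\psi_i,a]$ with $a\ne z_i$ are forbidden. So are the ports which falsify a clause of $\mathcal C_\Pi$.
\item In a bucket of length less than $t$, $\mathrm{Out}(i,r,a)$ implies the port $[0,0]$ of the bucket obtained by appending the probe $u\mapsto h_r(u_{\le i})$ and the value $a$.
\item For each position $i$, the port $[(\chi_\rho,\psi'),(w,a)]$ of $(\Pi,\psi,z)$ implies the port $[\chi_\rho,w]$ of the bucket obtained by replacing $(\psi_i,z_i)$ with $(\psi',a)$.
\item For $x\in\Pi\cap\Pi'$, the port $[\chi_\rho\circ\pi_x,w]$ of $(\Pi,\psi^{x,\mathbf r},z)$ implies the corresponding port of $(\Pi',\psi^{x,\mathbf r},z)$.
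\end{enumerate}

Rules 2 and 4, with Lemma~\ref{module} and Observation~\ref{member}, give the following for any solution.

\begin{observation}\label{swap}
Let $u$ be in the list of a light bucket $(\Pi,\psi,z)$. Then $u$ is a valid sheet and $\psi(u)=z$. If $\tilde\psi$ differs from $\psi$ in one position and $(\Pi,\tilde\psi,\tilde\psi(u))$ is light, then $u$ is in the list of that bucket too.
\end{observation}

The next two lemmas relate solutions of the system to satisfiability.

\begin{lemma}\label{IF}
There is an absolute constant $C$ such that the system has size at most $nQ^{t+C}$ and, if $\mathcal F$ is satisfiable, has a solution of cost at most $nQ^C$. It can be constructed in polynomial time.
\end{lemma}
\begin{IEEEproof}
Since $b,q\le Q$ and $P\le Q^3$, one module with all the rules headed by its nodes has size $Q^{O(1)}$, where the exponent is absolute. There are at most $d^2p^d\le nQ$ planes. Each has at most $(t+1)Q^\alpha\le Q$ tuples $\psi$, and each tuple has at most $Q^t$ values $z$. This bounds the size, and all rules are explicit.

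If $\mathcal F$ is satisfiable, take $f$ from Observation~\ref{obsalg}, and let $u_\Pi$ be the valid sheet it induces on $\Pi$. Select the root and, for each $\Pi$ and $\psi$, the trace of $u_\Pi$ in the single bucket $(\Pi,\psi,\psi(u_\Pi))$. Rules 1--4 hold by construction. Rule 5 holds because $u_\Pi[x]$ does not depend on $\Pi$. At most $nQ^2$ modules are used.
\end{IEEEproof}

\begin{lemma}\label{ONLYIF}
If the system has a solution $S$ with $|S|<nQ^{t-4}$, then $\mathcal F$ is satisfiable.
\end{lemma}
\begin{IEEEproof}
We construct sets $W_x$ to which Lemma~\ref{listtest} applies.

{\em Step 1: a length at which heavy buckets are rare.}
Let $\nu_j(\Pi)$ be the number of present buckets of length $j$ on $\Pi$. Distinct outputs lead by rule 3 to distinct buckets. Hence $1=\nu_0\le\nu_1\le\dots\le\nu_t$, and for $j<t$ the plane has at most $2\nu_{j+1}(\Pi)/K$ heavy buckets of length $j$.

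Let $\mathcal P$ be the set of planes, so that $|\mathcal P|\ge p^{d-2}\ge n/q$. For $k\ge1$ put $\theta_k=(\log n)^{-k}$, and let $M_j(k)$ be the $\lceil\theta_k|\mathcal P|\rceil$-th largest of the numbers $\nu_j(\Pi)$. It is nondecreasing in both $j$ and $k$. For bounded $k$,
\[
M_t(k)\le\frac{|S|}{\theta_k|\mathcal P|}\le Q^{t-3}.
\]
So $\prod_{j=1}^tM_j(k)$ lies between $1$ and $Q^{t^2}$. There is therefore a $k\le t^2/\alpha+1$ with $M_j(k+1)\le Q^\alpha M_j(k)$ for all $j$. Fix this $k$ and write $M_j=M_j(k+1)$.

The inequality $M_i\le Q^{i(1-1/t)-2}$ fails for $i=0$ and holds for $i=t$. Let $j+1$ be the first index for which it holds, and put $M=M_j$. Then
\[
M_{j+1}\le Q^{1-1/t}M,\qquad 1\le M\le M_{j+1}\le Q^{j-1}.
\]
In particular $1\le j<t$. Since $\alpha t<1/2$, also $3M<K^j$. All buckets in the rest of the proof have length $j$.

Call a plane {\em regular} if $\nu_j\le M$ and $\nu_{j+1}\le M_{j+1}$. Call it {\em rich} if in addition $\nu_j\ge Q^{-\alpha}M$. At most a fraction $2\theta_{k+1}$ of the planes are irregular, and at least a fraction $\theta_k-2\theta_{k+1}\ge\theta_k/2$ are rich. Put $\mu=Q^{-4\alpha}M$. As $\alpha(t+5)<1/t$, the number of heavy buckets on a regular plane is at most
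\begin{equation}\label{heavy}
2MQ^{\alpha-1/t}=o(\mu Q^{-\alpha t}).
\end{equation}

{\em Step 2: the sets $W_x$.}
Say that a symbol $\sigma$ is {\em stored} at $(x,\mathbf r)$ if, for every $\rho$, the port $[\chi_\rho\circ\pi_x,\chi_\rho(\sigma)]$ of the bucket $(\Pi,\psi^{x,\mathbf r},h_{\mathbf r}(\sigma))$ is in $S$. By rule 5 this does not depend on the plane $\Pi$ through $x$. Let $W_x$ be the set of symbols stored at $(x,\mathbf r)$ for at least half of all $\mathbf r\in\F_q^j$. Lemma~\ref{repeat} and averaging over $\mathbf r$ give:
\begin{itemize}
\item[($\dagger$)] If $W\subseteq W_x$ and $|W|\le K^j$, then for some $\mathbf r$ at least $|W|/3$ members of $W$ are stored at $(x,\mathbf r)$ and have distinct values under $h_{\mathbf r}$.
\end{itemize}
On every plane through $x$, these members give distinct present buckets. If $x$ lies on a regular plane, it follows that $|W|\le3M$. As $3M<K^j$, we conclude that $|W_x|\le3M$.

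{\em Step 3: stored sheets rarely miss.}
Let $\Pi$ be regular and fix a tuple $\psi$. Let $U$ be a set of at least $\mu$ sheets, taken one each from the lists of distinct light buckets $(\Pi,\psi,z)$. We claim that
\begin{equation}\label{transport}
\Pr_{u\in U,\;y\in\Pi}\bigl[u[y]\notin W_y\bigr]=o(1).
\end{equation}
Choose $y\in\Pi$ and $\mathbf r\in\F_q^j$ uniformly. For $0\le i\le j$, let $\psi^{(i)}$ have the first $i$ probes of $\psi^{y,\mathbf r}$ and the last $j-i$ probes of $\psi$.

The map $\psi$ is injective on $U$, so $|U|\le Q^t=n^{O(1)}$. By (\ref{lossless}), deleting an expected $o(|U|)$ sheets makes $u\mapsto u[y]$ injective. For each $i$, group the remaining sheets by the values of the last $j-i$ probes of $\psi$. Each group has at most $Q^i$ members, and the groups do not depend on $\mathbf r$. Apply Lemma~\ref{repeat} to the symbols $u[y]$ in each group. After a further expected $o(|U|)$ deletions, every fibre of every $\psi^{(i)}$ has size at most $\lceil(Q/K)^i\rceil\le2Q^{\alpha t}$.

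By (\ref{heavy}), only $o(\mu)$ surviving sheets $u$ have a heavy bucket among $(\Pi,\psi^{(i)},\psi^{(i)}(u))$, $0\le i\le j$. By Observation~\ref{swap}, each other surviving sheet is in the lists of all these buckets. The last bucket then shows that $u[y]$ is stored at $(y,\mathbf r)$. So storage fails with probability $o(1)$ over $u,y,\mathbf r$. If $u[y]\notin W_y$, it fails for more than half of all $\mathbf r$. This proves (\ref{transport}).

{\em Step 4: symbols extend to sheets.}
Let $\Pi$ be regular and $x\in\Pi$. We claim that all but at most $4\mu$ symbols $\sigma\in W_x$ can be assigned valid sheets $u_\sigma$ on $\Pi$, with $u_\sigma[x]=\sigma$ and
\begin{equation}\label{extend}
\sum_\sigma\Pr_{y\in\Pi}\bigl[u_\sigma[y]\notin W_y\bigr]=o(|W_x|).
\end{equation}
While the set $W$ of unassigned symbols has more than $4\mu$ elements, apply ($\dagger$) to it. Set aside those selected symbols whose buckets on $\Pi$ are heavy. By (\ref{heavy}), at least $|W|/3-o(\mu)\ge\mu$ remain.

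For each remaining $\sigma$, let $\cL$ be the list of its bucket. Lemma~\ref{module} gives $\chi_\rho(\sigma)\in\chi_\rho(\pi_x(\cL))$ for all $\rho$. By Observation~\ref{member}, $\sigma=u_\sigma[x]$ for some $u_\sigma\in\cL$. Assign these sheets and repeat. Step 3 applies to each batch with the same error bound, and summing over the batches gives (\ref{extend}).

If $|W_x|\ge8\mu$, at least half of $W_x$ is assigned. Then (\ref{extend}) and (\ref{lossless}) imply
\begin{equation}\label{spread}
|W_y|\ge|W_x|/4\quad\text{for almost all }y\in\Pi .
\end{equation}

{\em Step 5: almost all $W_x$ are large and of comparable size.}
On a rich plane, some tuple $\psi$ has at least $Q^{-2\alpha}M/2$ light present buckets. Take one sheet from the list of each. By (\ref{transport}) and (\ref{lossless}), almost all points $x$ of this plane have $|W_x|\ge Q^{-3\alpha}M=Q^\alpha\mu$.

Consider the walk which starts at a random point $x$ and resamples coordinates $1,2$, then $3,4$, and so on. After $d/2$ steps it ends at a uniform point $y$ independent of $x$. Suppose the law of $x$ has density $O(1/\theta_k)$ with respect to the uniform law. Then so has the law of each plane used. The walk therefore uses an irregular plane with probability $O(\theta_{k+1}/\theta_k)=o(1)$. By (\ref{spread}), with probability $1-o(1)$,
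\[
|W_x|\ge2^{d+3}\mu\quad\text{implies}\quad|W_y|\ge2^{-d}|W_x| .
\]

First let $x$ be a uniform point of a uniformly chosen rich plane. We find that $|W_y|\ge2^{-d}Q^\alpha\mu$ for almost all $y\in\F_p^d$. Next let $x$ be uniform in $\F_p^d$. We find that $|W_y|\ge2^{-d}|W_x|$ for almost all pairs $(x,y)$. Let $M^*$ be a median of the numbers $|W_x|$. It follows that $\mu=o(M^*)$ and that almost all $x$ satisfy
\begin{equation}\label{median}
2^{-d}M^*\le|W_x|\le2^dM^* .
\end{equation}

Replace $W_x$ by the empty set if $x$ violates (\ref{median}) or lies on an irregular plane. This affects an $o(1)$ fraction of the points. The remaining sets have size at most $3M=n^{O(1)}$, and the resulting $\Omega$ is nonempty. Since $\mu=o(M^*)$, Step 4 assigns sheets to almost all of $\Omega$ for each pair of directions.

By (\ref{median}), the point of a uniform element of $\Omega$ has bounded density with respect to the uniform law. So has a uniform point $y$ of the $I$-plane through it. Hence $W_y$ has been emptied with probability only $o(1)$. Together with (\ref{extend}), this verifies the hypotheses of Lemma~\ref{listtest}, and $\mathcal F$ is satisfiable.
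\end{IEEEproof}

\subsection{The main theorem}

It remains to choose the constants and pass to Tanner graphs.

\begin{theorem}\label{main}
There is an absolute constant $\delta>0$ such that the following holds for all fixed $0<\beta<1$ and $\epsilon>0$. A deterministic polynomial time algorithm maps each 3-SAT instance $\mathcal F$ with $n$ clauses, $n$ sufficiently large, to a Tanner graph $G$ of maximum degree three with $n\le N\le n^{1/\beta+\epsilon}$ variables, such that
\begin{itemize}
\item $s(G)\le N^\beta$ if $\mathcal F$ is satisfiable;
\item $s(G)\ge\delta N$ if $\mathcal F$ is not satisfiable.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Take $\kappa$ small and $t=\lceil(1/\beta-1+\epsilon/2)/\kappa\rceil\ge4$. Apply Lemma~\ref{graphs} to our system with $Z=nQ^{t+C}$ and $\lambda=Q^{C+4}$. Then
\[
n^{1/\beta+\epsilon/2}\le N\le n^{1/\beta+\epsilon/2+O(\kappa)} .
\]
If $\mathcal F$ is not satisfiable, Lemma~\ref{ONLYIF} shows that every solution has at least $Z/\lambda$ nodes, so $s(G)\ge\delta N$. If it is satisfiable, Lemma~\ref{IF} gives $s(G)\le n^{1+O(\kappa)}$. The constants in both terms $O(\kappa)$ are absolute. For small enough $\kappa$ we therefore have $N\le n^{1/\beta+\epsilon}$ and, in the satisfiable case, $s(G)\le n^{1+\beta\epsilon/2}\le N^\beta$.
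\end{IEEEproof}

Trying all sets of at most $N^\beta$ variables solves the gap problem in time $2^{O(N^\beta\log N)}$. Under SH, the exponent $\beta$ cannot be lowered.

\begin{cor}
For every fixed $0<\beta<1$, GAP STOPPING DISTANCE$(\beta)$ is NP-hard. Under SH, it has no deterministic algorithm with running time $2^{O(N^a)}$ for any $0<a<\beta$.
\end{cor}
\begin{IEEEproof}
Apply Theorem~\ref{main}. For the second claim choose $\epsilon$ with $a(1/\beta+\epsilon)<1$.
\end{IEEEproof}

The algorithm in our last statement is the standard partition method, used for the nearest codeword problem in \cite{BK}. The new part is the matching lower bound.

\begin{cor}\label{tradeoff}
Fix $0\le\gamma<1$. The stopping distance of any Tanner graph can be approximated within $N^\gamma$ in time $2^{O(N^{1-\gamma})}$ times a polynomial in the size of the graph. Under SH, no deterministic algorithm approximates it within $O(N^\gamma)$ in time $2^{O(N^a)}$ for any $0<a<1-\gamma$, even on graphs of maximum degree three.
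\end{cor}
\begin{IEEEproof}
Partition the variables into $O(N^{1-\gamma})$ blocks of size at most $N^\gamma$. For each union of blocks, run the iterative erasure decoder, which leaves the largest stopping set inside that union. Return the least size of a nonempty set found. The blocks meeting a minimum stopping set contain at most $N^\gamma s(G)$ variables, which proves the first claim.

For the second, choose $a<\beta<1-\gamma$. An approximation within $O(N^\gamma)$ returns $o(N)$ when $s(G)\le N^\beta$, and at least $\delta N$ when $s(G)\ge\delta N$. It would thus solve GAP STOPPING DISTANCE$(\beta)$ in time $2^{O(N^a)}$.
\end{IEEEproof}

\end{document}
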